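\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Err}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{\bf Smoothness Outside the Input Domain Speeds Up ReLU Approximation of Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{0.8em}

\begin{abstract}
We determine the order of the uniform error with which ReLU networks approximate smooth functionals on a Hilbert space. The $d$-th score of the input is bounded by $s_d$, and the derivatives of order at most $m\ge2$ along the $d$-th basis direction are governed by a sensitivity $w_d$. Jiao gave upper and lower bounds that differ by the $m$-th power of an effective dimension. When the directional bounds hold on the whole space, we show that the exact order is the geometric mean of these two bounds, and that no bound on mixed derivatives is needed. Under polynomial decay $w_ds_d\asymp d^{-r}$, $r>1$, the error at network budget $\A$ has order $(\log\A)^{-m(r-1/2)}$. This rate depends on inputs at which no error is measured. If the derivatives, including the mixed ones, are bounded only on a fixed dilate of the input domain, the exponent is at most $m(r-1)$. The same effect occurs in learning. From $N$ observations placed in the domain dilated by $\lambda\ge2$, the minimax uniform error on the original domain has order $(\log N)^{-m(r-1/2)}+(\lambda^2\log N)^{-m(r-1)}$, uniformly in $\lambda$. The main tool is a dimension-free smoothing inequality that involves only pure partial derivatives.
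\end{abstract}

\section{Introduction}

Neural networks are an established tool for modelling nonlinear effects of a functional predictor. Rossi and Conan-Guez \cite{rossi} proved universal approximation for functional perceptrons, and Song et al.\ \cite{song} obtained ReLU rates for smooth functionals. Finite smoothness gives only slow rates in infinite dimensions. Kovachki, Lanthaler and Mhaskar \cite{klm} proved logarithmic lower bounds for functionals with bounded Fr\'echet derivatives. Adcock, Maier and Parhi \cite{amp} bounded the minimax risk for Lipschitz operators, and Liu \cite{liu} found its exact mean-square order under polynomial eigenvalue decay. Polynomial rates require more structure, such as the decay of interactions assumed by Jiao and McKeague \cite{jm}.

Our starting point is the coordinatewise framework of Jiao \cite{jiao}. An input $X=\sum_d\xi_d\nu_d$ in a Hilbert space $\Hs$ ranges over the box $\Omega=\{X\colon|\xi_d|\le s_d\text{ for all }d\}$, and the target has sensitivity $w_d$ in the direction $\nu_d$. A width--depth budget $\A$ determines an effective dimension $D_0$ and a mesh size $h_0$. The upper bound in \cite{jiao} has order $(D_0h_0)^m$, and the lower bound has order $h_0^m$. When $w_ds_d$ decays exponentially, the two share their leading exponent. When it decays polynomially, they are different powers of $\log\A$.

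That framework contains two kinds of derivative bound. The sensitivities are defined by derivatives along a single basis direction, with a supremum over all of $\Hs$ \cite[(2.1)]{jiao}. The error analysis uses a separate assumption on all mixed derivatives, with a supremum over $\Omega$ only \cite[Assumption 2]{jiao}. Since the error is measured on $\Omega$, one might expect the behaviour of the target elsewhere to be irrelevant. In a fixed finite dimension, extension theorems show that it affects only constants.

The closest finite-dimensional result is due to Krieg \cite{krieg}. He studied uniform recovery on $[0,1]^D$ when all partial derivatives of order at most $m$ are bounded by one. For even $m$ he showed that the sharp dimensional factor in the error is $D^{m/2}$. For odd $m\ge3$ he placed it between $D^{m/2}$ and $D^{(m+1)/2}$. His argument uses mixed derivatives and a grid containing all $2^D$ vertices. It therefore reaches only logarithmically many coordinates, and under polynomial decay the remaining coordinates dominate the error. Extension itself is also delicate in high dimensions: Wells \cite{wells} showed that Whitney's theorem fails in Hilbert space, and Chang \cite{chang} studied the dependence of its constant on the dimension.

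We prove that the first kind of bound, on its own, gives the exact order $(\sqrt{D_0}\,h_0)^m$ for every $m\ge2$. This covers generalized exponential decay and polynomial decay. Under polynomial decay, we construct examples showing that the second kind of bound, on its own, allows no improvement on $(D_0h_0)^m$. We also show that the faster rate cannot be reached from values or derivatives of the target at polynomially many points of $\Omega$, which rules out local Taylor constructions of this kind. Finally, we determine how far outside $\Omega$ one must sample to reach it.

Section~\ref{sec:pre} defines the classes of functionals and networks. Section~\ref{sec:err} gives the approximation bounds, Section~\ref{sec:samp} treats sampling, and Section~\ref{sec:con} concludes. Proofs and auxiliary lemmas are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Basis Representation and Smoothness Classes}

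Let $\{\nu_d\}_{d\ge1}$ be an orthonormal basis of $\Hs$, let $\xi_d=\langle X,\nu_d\rangle$, and fix an integer $m\ge2$. Let $s_d,w_d>0$ with $\sum_ds_d^2<\infty$. We use the normalized scores $x_d=w_d\xi_d$ and put $a_d=w_ds_d$, so that
\[
\lambda\Omega=\{X\colon |x_d|\le\lambda a_d\text{ for all }d\},\qquad\lambda\ge1 .
\]
Partial derivatives are taken in the normalized scores: $\partial_df(X)=w_d^{-1}\mathcal Df(X)[\nu_d]$. We identify $\R^D$ with the inputs whose scores vanish beyond the $D$-th, and write $\Omega_D=\prod_{d\le D}[-a_d,a_d]$.

Among the $m$-times continuously Fr\'echet differentiable functionals $f\colon\Hs\to\R$, define
\begin{align*}
\mathcal S^m&=\Big\{f\colon \sup_{\Hs}|\partial_d^sf|\le1\text{ for all }d\ge1,\ 1\le s\le m\Big\},\\
\mathcal C^m(G)&=\Big\{f\colon \sup_{G}|\partial^\alpha f|\le1\text{ for all }0\le|\alpha|\le m\Big\},\qquad G\subseteq\Hs .
\end{align*}
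The class $\mathcal S^m$ consists of the functionals whose sensitivities in the sense of \cite[(2.1)]{jiao} are at most $w_d$. The class $\mathcal C^m(\Omega)$ expresses \cite[Assumption 2]{jiao}, with the normalization $|f|\le1$. Both contain $\mathcal C^m(\Hs)$.

\begin{remark}
These conditions do not bound derivatives in the Euclidean norm of $x$. For example, $\sin(x_1+\dots+x_D)$ belongs to $\mathcal C^m(\Hs)$, but its $m$-th derivative along the unit diagonal reaches $D^{m/2}$.
\end{remark}

\subsection{Network Classes}

Let $\F_{W,M}$ be the class of fully connected ReLU networks that read $\xi_1,\dots,\xi_W$ and have at most $M$ hidden layers of at most $W$ units each. The weights are unrestricted, and the budget is $\A=WM$. These networks embed in one architecture with $S\lesssim W^2M$ parameters. The bound of Bartlett et al.\ \cite{bartlett} on the pseudo-dimension therefore gives
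\begin{equation}\label{pdim}
\operatorname{PDim}(\F_{W,M})\lesssim SM\log S\lesssim\A^2\log\A .
\end{equation}
For a target class $\mathcal G$ and an approximating class $\F$, put
\[
\Err(\mathcal G,\F)=\sup_{f\in\mathcal G}\inf_{\phi\in\F}\|f-\phi\|_{L^\infty(\Omega)},
\]
where the norm is the supremum over $\Omega$. Generic constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $m$ and $\{a_d\}$ unless stated otherwise.

\section{Error Analysis}\label{sec:err}

\subsection{Coordinatewise decay}

As in \cite{jiao}, let $H(D)=\sum_{d>D}a_d$ and $\Psi(D)=\sum_{d\le D}\log(1/a_d)$.

\begin{assumption}\label{ass}
The sequence $\{a_d\}$ is non-increasing. There are $r>1$, $K\ge1$ and $\kappa\in\mathbb N_+$ such that, for all $j\ge d\ge1$,
\[
a_j\le K(d/j)^ra_d,\qquad H(d^\kappa)\le Ka_d^m,\qquad \log(1/a_d)\le Kd^\kappa .
\]
\end{assumption}

A non-increasing sequence satisfies this assumption if $a_d\asymp\exp(-cd^\rho)$ with $c,\rho>0$; take $r=2$ and $\kappa\ge\max(2,\rho)$. It also does so if $a_d\asymp d^{-r}$ with $r>1$; take $\kappa\ge mr/(r-1)$.

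For $\A\ge2$, the effective dimension of \cite{jiao} and the associated mesh size are given by
\begin{equation}\label{eff}
h_J(N)=\exp\Big[-\frac{\log N+\Psi(J)}{J}\Big],\qquad
D_0=\max\{d\colon a_d\ge2h_d(\A^2)\},\qquad h_0=h_{D_0}(\A^2).
\end{equation}

\subsection{Approximation framework}

On a $D_0$-dimensional cell of side $h_0$, the Taylor remainder is governed by the $\ell^1$-diameter $D_0h_0$. The next inequality lets us replace it by the Euclidean diameter $\sqrt{D_0}\,h_0$.

\begin{proposition}\label{smooth}
Let $g\in C^m(\R^D)$ be bounded, with $\|\partial_d^mg\|_\infty\le1$ for $d=1,\dots,D$. Let $Z$ be a random vector with independent centred coordinates and $T=\E|Z|^2<\infty$, and put $Pg(x)=\E g(x+Z)$. Then
\[
\|(I-P)^mg\|_\infty\le C_mT^{m/2},
\]
where $C_m$ depends only on $m$.
\end{proposition}

A direct expansion of $(I-P)^mg$ would produce mixed derivatives. We avoid them by combining the Landau--Kolmogorov inequality with Marchaud's doubling argument \cite[Chapter 2]{dl}. Together they bound the normalized smoothing error by a smaller power of itself. The network is then built in three steps.

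\begin{itemize}
\item[1.] Replace the target by $\{I-(I-P)^m\}f$, where $P$ is a Gaussian average. For a mesh size $h\asymp h_0$, the variance in coordinate $d$ has order $h\min(a_d,h)$. When $a_d\ll h$, the standard deviation is much larger than the range $a_d$ of that coordinate. This is where smoothness outside $\Omega$ is used.
\item[2.] Expand the smoothed target in a power series on each cell. The heavy smoothing of the late coordinates makes most coefficients negligible. We select the others by a summability argument familiar from sparse Hermite approximation \cite{bcdm,liu}.
\item[3.] Store the coefficients with the point-fitting networks of Lu et al.\ \cite{lu}, and join the cells by a piecewise linear partition of unity, as in Yarotsky \cite{yar}.
\end{itemize}

The first two steps give the following local statement.

\begin{proposition}\label{local}
Suppose that Assumption~\ref{ass} holds. Let $0<h<a_1$, and put
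\[
n=\#\{d\colon a_d>h\},\qquad D=(n+1)^\kappa,\qquad b_d=\min(a_d,h).
\]
There is a set $\Lambda\subset\mathbb N_0^D$ of at most $e^{Cn}$ multi-indices, each of order at most $Cn$, with the following property. For every $f\in\mathcal S^m$ with $f(0)=0$ and every $z\in\R^D$, there are coefficients $|c_\alpha(z)|\le C$ such that
\[
\Big|f(X)-\sum_{\alpha\in\Lambda}c_\alpha(z)u^\alpha\Big|\le C(\sqrt n\,h)^m
\]
for all $X\in\Omega$ for which $u_d=(x_d-z_d)/(2b_d)$ lies in $[0,1]$ for $d=1,\dots,D$.
\end{proposition}

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{ass} holds, and fix $\eta\in(0,1)$. If $M\ge60$, $W\ge\A^\eta$ and $\A=WM$ is sufficiently large, then
\[
\Err(\mathcal S^m,\F_{W,M})\lesssim D_0^{m/2}\exp\Big[-\frac m{D_0}\{\log\A^2+\Psi(D_0)\}\Big].
\]
The constant and the threshold for $\A$ may also depend on $\eta$.
\end{theorem}

Here $W$ and $M$ bound the actual width and depth, with no further factor depending on $D_0$. The matching lower bound holds for the smallest of our classes. It combines the shattering argument of \cite{jiao} with Euclidean bumps of the kind used in \cite{krieg}.

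\begin{theorem}\label{lower}
Let $\operatorname{PDim}(\F)\le V$ with $V\ge1$. For every $J\ge1$,
\[
\Err(\mathcal C^m(\Hs),\F)\ge c_m\min\Big\{1,\ J^{m/2}\exp\Big[-\frac mJ\{\log V+\Psi(J)\}\Big]\Big\},
\]
where $c_m>0$ depends only on $m$.
\end{theorem}

\begin{corollary}\label{exact}
Under the conditions of Theorem~\ref{upper}, every class $\mathcal G$ with $\mathcal C^m(\Hs)\subseteq\mathcal G\subseteq\mathcal S^m$ satisfies
\[
\Err(\mathcal G,\F_{W,M})\asymp(\sqrt{D_0}\,h_0)^m ,
\]
with constants that may depend on $\eta$.
\end{corollary}

In particular, the corollary applies to $\mathcal S^m\cap\mathcal C^m(\Omega)$, on which both conditions of \cite{jiao} are imposed. Once the directional bounds hold on all of $\Hs$, bounds on mixed derivatives do not change the order of the error.

\subsection{Approximation Error under Exponential and Polynomial Decay}

Let $t=\log\A^2$. By \eqref{eff}, $D_0$ is the largest $d$ with
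\[
d\log2+\sum_{j\le d}\log(a_j/a_d)\le t.
\]
If $a_d\asymp\exp(-cd^\rho)$, the left side has order $d^{\rho+1}$, so $D_0\asymp t^{1/(\rho+1)}$. Corollary~\ref{exact} then improves each bound of \cite{jiao} by the factor $t^{m/(2\rho+2)}$. For example, $a_d=e^{-cd}$ gives $D_0=\sqrt{2t/c}+O(1)$ and
\[
\Err(\mathcal S^m,\F_{W,M})\asymp t^{m/4}\exp(-m\sqrt{2ct}).
\]
If $a_d\asymp d^{-r}$ with $r>1$, the left side has order $d$. Hence $D_0\asymp t$ and $h_0\asymp t^{-r}$, and
\begin{equation}\label{poly}
\Err(\mathcal S^m,\F_{W,M})\asymp\Err(\mathcal C^m(\Hs),\F_{W,M})\asymp(\log\A)^{-m(r-1/2)} .
\end{equation}
This exponent is lost if the derivative bounds hold only on a fixed dilate of the input domain.

\begin{theorem}\label{box}
Let $a_d\asymp d^{-r}$ be non-increasing, with $r>1$, and fix $1\le\lambda<\infty$. If $\operatorname{PDim}(\F)\le V$ and $V$ is sufficiently large, then
\[
\Err(\mathcal C^m(\lambda\Omega),\F)\ge c_\lambda(\log V)^{-m(r-1)},
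\]
where $c_\lambda>0$ does not depend on $V$ or $\F$.
\end{theorem}

For $\F=\F_{W,M}$, this lower bound has order $(D_0h_0)^m$. Thus the upper bound of \cite{jiao} cannot be improved under polynomial decay from derivative bounds on $\Omega$ alone. Comparison with \eqref{poly} also gives a failure of extension. However large $\lambda$ and $L$ are, some member of $\mathcal C^m(\lambda\Omega)$ agrees on $\Omega$ with no functional $Lf$, $f\in\mathcal S^m$.

\begin{remark}
As $r\downarrow1$, the exponent in \eqref{poly} tends to $m/2$. At $r=1$, however, the error does not tend to zero. Indeed, if $\sum_da_d=\infty$ and $W'$ is large, then $\sin(x_{W+1}+\dots+x_{W'})$ takes both values $\pm1$ at points of $\Omega$ whose first $W$ scores vanish.
\end{remark}

\section{Sampling outside the input domain}\label{sec:samp}

We now ask where the target must be observed to achieve the rate \eqref{poly}. A procedure chooses sites $X_1,\dots,X_N\in\lambda\Omega$, possibly at random and using earlier responses. It observes $f(X_i)+e_i$ and returns an estimate $\widehat f$. The errors $e_i$ are independent of each other and of the procedure's randomization. They have a fixed centred law of variance at most one, which may be degenerate. With the convention $\infty\,\Omega=\Hs$, define
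\[
\mathcal R_N(\lambda)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal C^m(\Hs)}\E\|\widehat f-f\|_{L^\infty(\Omega)} .
\]
Neither the target class nor the loss depends on $\lambda$.

\begin{theorem}\label{samp}
Let $a_d\asymp d^{-r}$ be non-increasing, with $r>1$. For all sufficiently large $N$, uniformly in $2\le\lambda\le\infty$,
\[
\mathcal R_N(\lambda)\asymp(\log N)^{-m(r-1/2)}+(\lambda^2\log N)^{-m(r-1)} .
\]
The upper bound is attained with non-adaptive random sites. The lower bound holds for all $\lambda\ge1$, even if each observation reveals $f$ and all its derivatives at $X_i$ exactly.
\end{theorem}

A fixed dilation changes only the constant. The unrestricted rate is reached exactly when
\[
\lambda\gtrsim(\log N)^{1/\{4(r-1)\}} .
\]
The network of \cite{jiao} is determined by Taylor coefficients of the target at about $\A^2$ points of $\Omega$. The case $\lambda=1$ shows that every construction from such data, at any number of points polynomial in $\A$, has error $\gtrsim(\log\A)^{-m(r-1)}$ on $\mathcal C^m(\Hs)$. By \eqref{poly}, the best networks of the same budget do better by a factor of order $(\log\A)^{m/2}$.

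\section{Conclusion}\label{sec:con}

For functionals with bounded directional sensitivities on the whole Hilbert space, the optimal uniform ReLU error has order $(\sqrt{D_0}\,h_0)^m$. Under polynomial decay, its exponent depends on smoothness outside the input domain, and attaining it from data requires observations outside that domain.

The results assume $m\ge2$ and regular decay, and they do not identify leading constants. The upper bound also leaves out very narrow networks. Theorem~\ref{samp} gives the full transition as the sampling region grows. The corresponding transition for $\Err(\mathcal C^m(\lambda\Omega),\F_{W,M})$, in which the region of smoothness grows with the budget, is not determined here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We write $\|\cdot\|$ for the supremum norm on $\R^D$ and $|\cdot|$ for the Euclidean norm of a vector. For $f\in\mathcal S^m$, changing one coordinate at a time and using continuity gives
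\begin{equation}\label{lip}
|f(X)-f(X')|\le\sum_d|x_d-x_d'| .
\end{equation}
In particular, deleting the scores beyond the $D$-th changes $f$ by at most $H(D)$ on $\Omega$.

\begin{proof}[Proof of Proposition \ref{smooth}]
We may assume $T>0$. By Lemma~\ref{lk}, applied on coordinate lines, the pure derivatives of $g$ of order at most $m$ are bounded, so they commute with $P$. Put
\[
Q_j=P^{2^j},\qquad R_j=(I-Q_j)^mg,\qquad j\ge0.
\]
The operator $Q_j$ averages over a random vector with independent centred coordinates and total variance $2^jT$. Add these coordinates one at a time and use Taylor's formula in each. The linear terms have mean zero, so
\[
\|(I-Q_j)R_j\|\le\tfrac12\,2^jT\max_d\|\partial_d^2R_j\| .
\]
Since $\|\partial_d^mR_j\|\le2^m$, Lemma~\ref{lk} gives $\|\partial_d^2R_j\|\le C\|R_j\|^{1-2/m}$, where the power is read as $1$ if $m=2$. Hence
\begin{equation}\label{self}
\|(I-Q_j)R_j\|\le C2^jT\|R_j\|^{1-2/m}.
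\end{equation}
Next, $R_{j+1}=(I+Q_j)^mR_j$. Factoring $2^mI-(I+Q_j)^m$ gives
\[
2^mR_j-R_{j+1}=\sum_{i=0}^{m-1}2^{m-1-i}(I+Q_j)^i(I-Q_j)R_j .
\]
As $Q_j$ is a contraction, $\|R_j\|\le2^{-m}\|R_{j+1}\|+(m/2)\|(I-Q_j)R_j\|$. With $U_j=\|R_j\|/(2^jT)^{m/2}$, this and \eqref{self} yield
\[
U_j\le2^{-m/2}U_{j+1}+CU_j^{1-2/m}.
\]
The number $U=\sup_jU_j$ is finite because $\|R_j\|\le2^m\|g\|$. It satisfies $U\le U/2+CU^{1-2/m}$, so $U\le(2C)^{m/2}$. All constants in this argument depend only on $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
For $d>n$, Assumption~\ref{ass} gives $a_d\le K(2n/d)^rh$. Thus, for each fixed $q>1/r$,
\begin{equation}\label{sum}
\sum_{d\ge1}(b_d/h)^q\lesssim n .
\end{equation}

\textbf{Step 1 (Truncation and smoothing).}
The truncation error is at most $H(D)\le Ka_{n+1}^m\le Kh^m$. By \eqref{lip}, $|f|\le H(0)$ on $\Omega$. Fix a compactly supported smooth function $\chi_0$ that is the identity on $[-H(0),H(0)]$, and let $g=\chi_0\circ f$ on $\R^D$. Then $g=f$ on $\Omega_D$. By the one-variable chain rule, $g$ and its pure derivatives of order at most $m$ are bounded by $C$.

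Let $P$ be the average over independent centred Gaussians with variances $\sigma_d^2=16hb_d$. By \eqref{sum}, their total variance satisfies $T\lesssim nh^2$. Put $R_j=(I-P^{2^j})^mg$ and $F=g-R_0$. Proposition~\ref{smooth}, applied to $P^{2^j}$, gives
\begin{equation}\label{res}
\|R_j\|\lesssim(2^jT)^{m/2},\qquad\|g-F\|\lesssim(\sqrt n\,h)^m .
\end{equation}

\textbf{Step 2 (Taylor coefficients).}
Let $t_d=(2b_d/\sigma_d)^2=b_d/(4h)\le1/4$. Products of vectors below are taken coordinatewise. Let $\psi$ be bounded and continuous, let $\ell\in\mathbb N_+$, and let $Z$ be standard Gaussian. With $\theta_d=(t_d/\ell)^{1/2}u_d$, a shift of the Gaussian density gives
\[
P^\ell\psi(z+2bu)=\E\big[\psi(z+\sqrt\ell\,\sigma Z)\,e^{\langle\theta,Z\rangle-|\theta|^2/2}\big]
=\sum_\alpha\widehat\psi_\alpha\frac{\theta^\alpha}{\sqrt{\alpha!}} .
\]
Here $\widehat\psi_\alpha$ are the coefficients of $\psi(z+\sqrt\ell\,\sigma Z)$ in the orthonormal Hermite basis, so $\sum_\alpha\widehat\psi_\alpha^2\le\|\psi\|^2$. The series converges absolutely for every $u$.

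Write $c_\alpha(G)$ for the coefficient of $u^\alpha$ in $G(z+2bu)$, and define the seminorm
\[
[G]=\Big\{\sum_{|\alpha|>m}c_\alpha(G)^2/t^\alpha\Big\}^{1/2}.
\]
The expansion shows that
\begin{equation}\label{semi}
|c_\alpha(P^\ell\psi)|\le\|\psi\|,\qquad[P^\ell\psi]\le\ell^{-(m+1)/2}\|\psi\| .
\end{equation}
For every $k\ge0$,
\[
F=(g-R_k)+\sum_{j<k}(R_{j+1}-R_j).
\]
The first term has the form $P^{2^k}\psi$ with $\|\psi\|\le2^m\|g\|$. Taking $k=0$ gives $|c_\alpha(F)|\le C$. Moreover,
\[
R_{j+1}-R_j=\{(I+P^{2^j})^m-I\}R_j=P^{2^j}\psi_j,\qquad\|\psi_j\|\le2^m\|R_j\| .
\]
Using \eqref{res} and \eqref{semi} and letting $k\to\infty$, we obtain
\[
[F]\lesssim\sum_{j\ge0}2^{-j(m+1)/2}(2^jT)^{m/2}\lesssim(\sqrt n\,h)^m .
\]

\textbf{Step 3 (Selection of monomials).}
Fix $q=(1+1/r)/2$, so that $\max(1/2,1/r)<q<1$. Then $t_d^q\le1/2$, and \eqref{sum} gives
\[
\Xi:=\sum_\alpha(t^\alpha)^q=\prod_{d\le D}(1-t_d^q)^{-1}\le e^{Cn}.
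\]
Let $\vartheta=\Xi^{-1/(1-q)}$ and $\Lambda=\{\alpha\colon|\alpha|\le m\}\cup\{\alpha\colon t^\alpha\ge\vartheta\}$. Then
\[
\#\Lambda\le(D+1)^m+\Xi\vartheta^{-q}\le e^{Cn}.
\]
Since $t^\alpha\le4^{-|\alpha|}$, all members of $\Lambda$ have order at most $Cn$. Finally, $\sum_{\alpha\notin\Lambda}t^\alpha\le\vartheta^{1-q}\Xi=1$. The Cauchy--Schwarz inequality gives $\sum_{\alpha\notin\Lambda}|c_\alpha(F)|\le[F]$. The coefficients $c_\alpha(z)=c_\alpha(F)$ therefore have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The value $f(0)$ can be added to the output bias, so assume $f(0)=0$. Let $N=\A^2$ and $h=\Gamma h_0$, where $\Gamma\ge4$ is a large constant. Take $n,D,b_d,\Lambda$ from Proposition~\ref{local}. The constants $C$ below do not depend on $\Gamma$.

By Lemma~\ref{dim}, $\Gamma^n\le N$ and $1/h=N^{o(1)}$. Since $W\ge N^{\eta/2}$, for any given $C$ we can choose $\Gamma$ so that, for large $N$,
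\begin{equation}\label{room}
e^{Cn}h^{-C}\le N^{C/\log\Gamma+o(1)}\le W/2 .
\end{equation}
We use this for finitely many values of $C$.

\textbf{Step 1 (Discretization).}
For $v\in\{0,1\}$, define two continuous piecewise linear functions on $\R$. The function $\omega_v$ equals $1$ within distance $1/4$ of $v+2\mathbb Z$, equals $0$ at distance at least $3/4$, and is affine in between. The function $\iota_v$ equals $j$ on $[j-3/4,j+3/4]$ for each $j\in v+2\mathbb Z$, and is affine on the gaps. Then $\omega_0+\omega_1=1$ and $|t-\iota_v(t)|\le3/4$ for all $t$.

For $v\in\{0,1\}^n$ and $X\in\Omega$, put
\[
\omega_v(x)=\prod_{d\le n}\omega_{v_d}(x_d/h),\qquad j_v(x)=\big(\iota_{v_d}(x_d/h)\big)_{d\le n}.
\]
Define $z(j)\in\R^D$ by $z_d(j)=h(j_d-1)$ for $d\le n$ and $z_d(j)=-a_d$ for $n<d\le D$. The local coordinates $u_{v,d}(x)=\{x_d-z_d(j_v(x))\}/(2b_d)$ all lie in $[0,1]$. The weights $\omega_v(x)$ sum to one, so Proposition~\ref{local} shows that
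\begin{equation}\label{pu}
\widetilde f(X)=\sum_{v\in\{0,1\}^n}\sum_{\alpha\in\Lambda}c_\alpha\big(z(j_v(x))\big)\,\omega_v(x)\,u_v(x)^\alpha
\end{equation}
is within $C(\sqrt n\,h)^m$ of $f$ on $\Omega$. The univariate functions involved are computed exactly on $\Omega$ by one hidden layer of width at most $C(n/h+D)\le W/2$. In particular, $D\le W$.

\textbf{Step 2 (Storing the coefficients).}
If $\omega_v(x)>0$, then $j_v(x)$ is an integer vector with $|j_d|\le a_d/h+1$. By Lemma~\ref{dim}, the number of such vectors is at most
\[
\prod_{d\le n}(5a_d/h)\le(5/\Gamma)^nN .
\]
An affine mixed-radix map sends them to distinct consecutive integers starting from zero. Write $c_\alpha=B(2c_\alpha'-1)$ with $c'_\alpha\in[0,1]$, where $B$ is the constant bounding the coefficients.

There are $k_0=2^n\#\Lambda\le e^{Cn}$ pairs $(v,\alpha)$. For each, we fit the table of values of $c'_\alpha$ by Lemma~\ref{fit}, with
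\[
W_1=\lfloor We^{-C_1n}\rfloor,\qquad M_1=\lceil Me^{-C_1n}\rceil .
\]
Here $C_1$ is a large constant independent of $\Gamma$, and $W_1\ge1$ by \eqref{room}. Because $\log N\le e^n$, the combined width of these networks is at most $Ck_0W_1\log N\le W/2$. Their depth is $30$ if $M_1=1$. Otherwise it is at most $CMe^{-C_1n}\log N$. In both cases it is at most $M/2$. Also,
\[
W_1^2M_1^2\ge Ne^{-4C_1n}/4\ge(5/\Gamma)^nN
\]
once $\Gamma\ge20e^{4C_1}$, so each table fits. The fitting error is at most $4e^{4C_1n}/N\le h^m/k_0$, by \eqref{room}. The at most $4n+D$ univariate weights and local coordinates are nonnegative. They are carried through these layers using at most $W/2$ further units.

\textbf{Step 3 (Products).}
Each term of \eqref{pu} is a combination, with coefficients $2B$ and $-B$, of two products of at most $Cn$ factors in $[0,1]$. When $\omega_v(x)=0$ both products vanish, whatever value in $[0,1]$ the fitting network returns. Apply Lemma~\ref{prod} to each product with $\zeta=h^m/k_0$. This takes two layers of total width at most $e^{Cn}h^{-2m}\le W$. The fitting and product errors add up to at most $5Bh^m$.

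The resulting network has width at most $W$ and depth at most $M/2+3\le M$. Since $n\le D_0$, its error is at most $C(\sqrt n\,h)^m\le C\Gamma^m(\sqrt{D_0}\,h_0)^m$.
\end{proof}

For the lower bounds, fix a smooth $\chi\colon\R\to[0,1]$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\delta=\min\{1,\sqrt J\,h_J(V)/5\}$, and let $\mathcal Z$ be a maximal $2\delta$-separated subset of $\Omega_J$ in the Euclidean norm. The balls of radius $2\delta$ centred in $\mathcal Z$ cover $\Omega_J$. The unit ball has volume at most $(2\pi e/J)^{J/2}$, so
\[
\#\mathcal Z\ge e^{-\Psi(J)}\Big(\frac{\sqrt J}{\delta\sqrt{2\pi e}}\Big)^J\ge V\Big(\frac5{\sqrt{2\pi e}}\Big)^J>V .
\]
For $z\in\mathcal Z$, define
\begin{equation}\label{radial}
\varphi_z(X)=c\,\delta^m\chi\Big(1-\delta^{-2}\sum_{d\le J}(x_d-z_d)^2\Big).
\end{equation}
These functionals have disjoint closed supports. A partial derivative of $\chi(1-|y|^2)$ of order at most $m$ is a sum of boundedly many derivatives of $\chi$, each multiplied by a monomial of degree at most $m$ in $y$. Since $|y|\le1$ on the support, it is bounded in terms of $m$ alone. Hence, for a small $c$ depending only on $m$, every signed sum $\sum_z\pm\varphi_z$ lies in $\mathcal C^m(\Hs)$.

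These sums take the values $\pm c\delta^m$ on $\mathcal Z$ in every sign pattern. If the approximation error were less than $c\delta^m$, then $\F$ would shatter $\mathcal Z$, contradicting $\#\mathcal Z>V$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
The upper bound is Theorem~\ref{upper}. For the lower bound, use \eqref{pdim} and Theorem~\ref{lower} with $J=D_0$ and $V=C\A^2\log\A$. By Lemma~\ref{dim}, $\log\A\le e^{D_0}$ and $\sqrt{D_0}\,h_0\le1$ for large $\A$. Hence $h_{D_0}(V)=h_0(C\log\A)^{-1/D_0}\gtrsim h_0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{box}]
Let $K_1=\sup_Ja_J/a_{2J}<\infty$. For a large integer $J$, put
\[
y=(x_{J+1},\dots,x_{2J})/a_{2J},\qquad\delta=Ja_{2J}\asymp J^{1-r},
\]
so that $\delta\le1$. On $\lambda\Omega$ we have $|y|^2\le K_1^2\lambda^2J$, and every $y\in\{-1,1\}^J$ is attained in $\Omega$. For $v\in\{-1,1\}^J$, define
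\begin{equation}\label{ridge}
g_v(X)=c\,\delta^m\chi(\langle v,y\rangle/J).
\end{equation}
Its partial derivatives of order $s$ are bounded by $c\delta^{m-s}\|\chi^{(s)}\|$. Thus $g_v\in\mathcal C^m(\Hs)$ for a small $c$ depending only on $m$.

We may take $V$ to be an integer. Let $\beta=(8K_1^2\lambda^2)^{-1}$ and $J=\lceil5\beta^{-2}\log(V+1)\rceil$, and draw $V+1$ independent uniform sign vectors. By Hoeffding's inequality, the probability that some pair has $|\langle v,v'\rangle|>\beta J$ is at most $(V+1)^2e^{-\beta^2J/2}<1$. Fix a family $\mathcal V$ of $V+1$ vectors with no such pair.

We bound the overlap of the supports by the second-moment argument behind Johnson's bound for codes. Suppose that a point of $\lambda\Omega$ satisfies $\langle v,y\rangle\ge J/2$ for $k\ge1$ members of $\mathcal V$. Summing these vectors and applying the Cauchy--Schwarz inequality gives
\[
k^2J^2/4\le(kJ+k^2\beta J)K_1^2\lambda^2J,
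\]
that is, $k\le1/\beta$. Therefore every sum $\beta\sum_{v\in\mathcal V}\pm g_v$ lies in $\mathcal C^m(\lambda\Omega)$.

At a point of $\Omega$ with $y=v\in\mathcal V$, only the term $g_v$ is nonzero, because $\beta<1/2$. The sums thus take the values $\pm c\beta\delta^m$ in every sign pattern on $V+1$ points. As before, the approximation error is at least $c\beta\delta^m\ge c_\lambda(\log V)^{-m(r-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{samp}]
\textbf{Step 1 (Lower bound).}
Let $g$ be drawn uniformly from a finite subset of $\mathcal C^m(\Hs)$ whose members have norm $\epsilon$ in $L^\infty(\Omega)$. Suppose that each point of $\lambda\Omega$ lies in the closed support of $g$ with probability at most $1/(2N)$.

Fix the noise and the randomization of a procedure, and run it on the zero functional. With probability at least $1/2$ over $g$, none of the resulting sites lies in the support of $g$. The runs on $g$ and $-g$ then coincide with the run on zero, even when derivatives are revealed. Their two errors add up to at least $2\epsilon$. Averaging gives $\mathcal R_N(\lambda)\ge\epsilon/2$.

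First use the family \eqref{radial} with $V=2N$ and $J=\lceil\log N\rceil$. It has more than $2N$ members with disjoint supports. Since $h_J(V)\ge a_JV^{-1/J}\gtrsim J^{-r}$, it gives $\epsilon\gtrsim(\log N)^{-m(r-1/2)}$.

For finite $\lambda$, also use the family \eqref{ridge} over all sign vectors, with $J=\lceil8K_1^2\lambda^2\log(2N)\rceil$. At each point of $\lambda\Omega$, Hoeffding's inequality gives
\[
\mathbb P_v\{\langle v,y\rangle\ge J/2\}\le\exp\{-J/(8K_1^2\lambda^2)\}\le1/(2N).
\]
This family has $\epsilon=c(Ja_{2J})^m\gtrsim(\lambda^2\log N)^{-m(r-1)}$, which completes the lower bound.

\textbf{Step 2 (Parameters for the upper bound).}
For a large integer $n$, put
\[
\varepsilon=n^{-m(r-1/2)}+(\lambda^2n)^{-m(r-1)}.
\]
We construct a procedure with at most $e^{Cn}$ observations and risk $\lesssim\varepsilon$. Taking $n=\lfloor C^{-1}\log N\rfloor$ then proves the theorem. The minimax risk is non-increasing in $\lambda$, and the first term of $\varepsilon$ dominates once $\lambda\ge n^{1/\{4(r-1)\}}$. We may therefore assume $2\le\lambda\le n^{1/\{4(r-1)\}}$.

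Let $J=\lceil\lambda^2n\rceil$, and let $D>J$ be the smallest integer with $H(D)\le\varepsilon$. Then $H(J)^m\lesssim\varepsilon$, and $D$, $1/a_D$ and $1/\varepsilon$ are at most $n^C$. By \eqref{lip}, it suffices to estimate $f$ on $\Omega_D$. Write the points of $\R^D$ as $(y,z)\in\R^J\times\R^{D-J}$. For $d\le J$, set
\[
\sigma_d=\min\Big\{\sqrt{a_n\min(a_d,a_n)},\ \frac{\lambda a_d}{2m}\Big\},\qquad\theta_d=a_d/\sigma_d .
\]
Then $\sum_d\sigma_d^2\le a_n\{na_n+H(n)\}\lesssim n^{1-2r}$. Moreover, $\theta_d^2\le4m^2/\lambda^2+(a_d/a_n)^2$ for $d\le n$, and $\theta_d^2\le4m^2/\lambda^2+a_d/a_n$ for $d>n$. Hence
\begin{equation}\label{cost}
\sum_{d\le J}\log(1+C\theta_d^2)\lesssim\frac J{\lambda^2}+\sum_{d\le n}\log\frac{en}d+\frac{H(n)}{a_n}\lesssim n .
\end{equation}

\textbf{Step 3 (Interpolation in the late coordinates).}
Let $\tau=a_D/m$, and let $\Delta_\tau^\alpha$ denote forward differences of step $\tau$. Newton's interpolation formula on $\R^{D-J}$,
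\[
\mathcal Ig(z)=\sum_{|\alpha|<m}\binom{z/\tau}{\alpha}\Delta_\tau^\alpha g(0)=:\sum_{|\gamma|<m}L_\gamma(z)\,g(\tau\gamma),
\]
reproduces polynomials of degree less than $m$. Its nodes lie in $\prod_{J<d\le D}[-a_d,a_d]$. For $z$ in this box, $\sum_d(|z_d|/\tau+1)\le2H(J)/\tau$. Since $|\binom tk|\le(|t|+1)^k$, it follows that
\[
\sum_\gamma|L_\gamma(z)|\lesssim\{H(J)/\tau\}^{m-1}\le n^C .
\]
For any $y\in\R^J$, the Taylor polynomial of $f(y,\cdot)$ of degree $m-1$ at zero has error at most $H(J)^m$ at $z$. At each node its error is at most $(m\tau)^m$. As $\tau\le H(J)$, we conclude that
\begin{equation}\label{newton}
\Big|f(y,z)-\sum_\gamma L_\gamma(z)f(y,\tau\gamma)\Big|\lesssim H(J)^m\lesssim\varepsilon .
\end{equation}

\textbf{Step 4 (Smoothing in the early coordinates).}
Fix an even smooth probability density $p$ supported in $[-1,1]$, and let $p_j$ be its $j$-fold convolution. Let $P$ average over shifts of $y$ by $(\sigma_dZ_d)_{d\le J}$, where the $Z_d$ are independent with density $p$. Proposition~\ref{smooth} gives $\|(I-P)^mf\|\lesssim n^{-m(r-1/2)}$. The operator $I-(I-P)^m$ has norm at most $2^m$, and we apply it to the difference in \eqref{newton}. This shows that
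\[
F(y,z)=\sum_{j=1}^m(-1)^{j+1}\binom mj\sum_\gamma L_\gamma(z)\,P^jf(y,\tau\gamma)
\]
satisfies $|f-F|\lesssim\varepsilon$ on $\Omega_D$.

\textbf{Step 5 (Importance sampling).}
Let $q_{j,d}$ be the density given by Lemma~\ref{ref} for $p_j$ and $\theta_d$. One batch of observations is taken as follows. For each $j\le m$, draw independent $t_{j,d}\sim q_{j,d}$, $d\le J$. Then observe $f$ at $((\sigma_dt_{j,d})_d,\tau\gamma)$ for every $\gamma$ with $|\gamma|<m$. A batch has at most $n^C$ sites. They lie in $\lambda\Omega$, because $|\sigma_dt_{j,d}|\le m\sigma_d+a_d\le\lambda a_d$.

For $y\in\Omega_J$, multiply the response indexed by $(j,\gamma)$ by
\[
\prod_{d\le J}\frac{p_j(t_{j,d}-y_d/\sigma_d)}{q_{j,d}(t_{j,d})} .
\]
The result has mean $P^jf(y,\tau\gamma)$. By Lemma~\ref{ref} and \eqref{cost}, its second moment is at most $2\prod_d(1+C\theta_d^2)\le e^{Cn}$. One batch thus gives, for every $(y,z)\in\Omega_D$, an unbiased estimate of $F(y,z)$ with variance at most $e^{Cn}$.

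We finish with the standard median-of-means argument. After enlarging $C$, an average over $e^{Cn}$ batches is within $\varepsilon$ of $F(y,z)$ with probability at least $3/4$. For odd $k$, the median of $k$ independent averages fails to be so with probability at most $e^{-k/8}$. The box $\Omega_D$ has an $\ell^1$-net of radius $\varepsilon$ with at most $(1+2a_1D/\varepsilon)^D$ points. Some $k\le n^C$ therefore gives accuracy $\varepsilon$ on the whole net with probability at least $1-\varepsilon$.

Define $\widehat f$ as the estimate at a nearest net point, clipped to $[-1,1]$. By \eqref{lip}, its expected uniform error is $\lesssim\varepsilon$. The total number of observations is at most $e^{Cn}$.
\end{proof}

\begin{lemma}[Effective dimension]\label{dim}
Suppose that Assumption~\ref{ass} holds. Fix $\Gamma\ge4$, and put $N=\A^2$, $h=\Gamma h_0$ and $n=\#\{d\colon a_d>h\}$. As $N\to\infty$, we have $\sqrt{D_0}\,h_0\to0$, $n\to\infty$ and $1/h=N^{o(1)}$. For large $N$,
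\[
n\le D_0,\qquad\Gamma^n\prod_{d\le n}(a_d/h)\le N,\qquad\log N\le e^n .
\]
\end{lemma}

\begin{proof}
The condition $a_d\ge2h_d(N)$ is equivalent to $2^d\prod_{j\le d}(a_j/a_d)\le N$. Hence $D_0$ is finite and tends to infinity. Since $h_0\le a_{D_0}\lesssim D_0^{-r}$, we get $\sqrt{D_0}\,h_0\to0$ and $n\to\infty$.

By maximality of $D_0$,
\[
a_{D_0+1}^{D_0+1}<\{2h_{D_0+1}(N)\}^{D_0+1}=2^{D_0+1}h_0^{D_0}a_{D_0+1}.
\]
Thus $a_{D_0+1}<4h_0\le h$, and $n\le D_0$.

Next, $N=\prod_{d\le D_0}(a_d/h_0)$, and every factor is at least one. Keeping the first $n$ factors gives the second inequality. Keeping the first $j$ factors, for any fixed $j$, gives $1/h_0\le N^{1/j}/a_j$. Hence $1/h=N^{o(1)}$.

If $D_0>n$, then $h_0\le a_{D_0}\le K\{(n+1)/D_0\}^r\Gamma h_0$. In all cases, therefore, $D_0\le K\Gamma(n+1)$. It follows that
\[
\log N\le D_0\log(a_1/h_0)\le K\Gamma(n+1)\log(\Gamma a_1/a_{n+1}).
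\]
By Assumption~\ref{ass}, the right side grows at most polynomially in $n$.
\end{proof}

\begin{lemma}[Landau--Kolmogorov inequality; see \cite{dl}]\label{lk}
If $g\in C^m(\R)$ and both $g$ and $g^{(m)}$ are bounded, then $\|g^{(s)}\|\le C_m\|g\|^{1-s/m}\|g^{(m)}\|^{s/m}$ for $0<s<m$.
\end{lemma}

\begin{lemma}[Proposition 4.4 in \cite{lu}, with $s=1$]\label{fit}
Let $W_1,M_1\in\mathbb N_+$ and $y_i\in[0,1]$ for $0\le i<W_1^2M_1^2$. There is a ReLU network $\phi\colon\R\to[0,1]$ of width $16(W_1+1)\lceil\log_2(8W_1)\rceil$ and depth $5(M_1+2)\lceil\log_2(4M_1)\rceil$ such that $|\phi(i)-y_i|\le(W_1M_1)^{-2}$ for all these $i$.
\end{lemma}

\begin{lemma}[Products]\label{prod}
For $k\ge1$ and $0<\zeta<1$, the product $u_1\cdots u_k$ can be approximated within $\zeta$ on $[0,1]^k$ by a ReLU network with two hidden layers of width at most $C(k/\zeta)^2$.
\end{lemma}

\begin{proof}
Let $\beta=\zeta/3$. Replacing each $u_i$ by $\max(u_i,\beta)$ changes the product by at most $\beta$. The function $\log\max(u,\beta)$ is $\beta^{-1}$-Lipschitz on $[0,1]$. Its linear interpolant on $\lceil k/\beta^2\rceil$ equal pieces has error at most $\beta/k$. The first layer computes the sum of these $k$ interpolants, which lies in $[k\log\beta,0]$. This interval has length at most $k/\beta$, and the exponential is $1$-Lipschitz on it. The second layer interpolates the exponential on $\lceil k/\beta^2\rceil$ equal pieces, with error at most $\beta$. The total error is at most $3\beta$.
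\end{proof}

\begin{lemma}[A common sampling density]\label{ref}
Let $p\in C^2(\R)$ be a probability density supported in $[-m,m]$, and let $\theta>0$. There is a positive probability density $q$ on $I_\theta=[-m-\theta,m+\theta]$ such that
\[
\int_{I_\theta}\frac{p(t-x)^2}{q(t)}\,dt\le1+C\theta^2\qquad\text{for all }|x|\le\theta,
\]
where $C$ depends only on $p$ and $m$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform density on $I_\theta$, and put $q=(p+\theta^2u)/(1+\theta^2)$. If $\theta\ge1$, then $q\ge u/2$, and the integral is at most $4(m+\theta)\int p^2\le C\theta^2$.

If $\theta<1$, then $q\gtrsim p+\theta^2$ on $I_\theta$. Taylor's formula gives $|p(t-x)-q(t)|\lesssim\theta|p'(t)|+\theta^2$. Since $p\ge0$, the quadratic $p(t)+p'(t)s+\|p''\|s^2/2$ is nonnegative for all $s$. This gives Glaeser's inequality $p'(t)^2\le2\|p''\|p(t)$. Hence $\{p(t-x)-q(t)\}^2\lesssim\theta^2q(t)$ on $I_\theta$, and
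\[
\int_{I_\theta}\frac{p(t-x)^2}{q(t)}\,dt-1=\int_{I_\theta}\frac{\{p(t-x)-q(t)\}^2}{q(t)}\,dt\lesssim\theta^2 .\qedhere
\]
\end{proof}

\end{document}
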